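# A DUALITY GAP IN VECTORIAL CONVEX OPTIMIZATION ON EVERY BANACH SPACE NOT ISOMORPHIC TO A HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Introduction.** Fenchel's duality theorem extends to convex operators with values in an ordered space $Z$ having the least upper bound property ([18], [19]). In a topological setting one wants the dual solutions to be continuous. Zălinescu [18, Th. 4.4], generalizing a scalar theorem from [16], obtained such solutions on a Fréchet space $X$ under conditions involving only the relative interiors and the closed affine hulls of the domains. He needed one further assumption, $\operatorname{int}Z^+\neq\emptyset$. It is automatic for scalars, but it excludes $c_0$, $\ell_p$ and $L_p$ for $p<\infty$. We determine the spaces $X$ on which this assumption can be dropped.

Our main result is an example. There is an order complete Banach lattice $Z_*$, with $L_\infty[0,1]\subset Z_*\subset L_1[0,1]$, such that every Banach space not isomorphic to a Hilbert space carries a $Z_*$-valued convex problem with a duality gap. The problem satisfies all the other hypotheses of Zălinescu's theorem, and both optimal values are attained. Among Fréchet spaces, the theorem holds for all order complete Fréchet lattices exactly on those isomorphic to $H$ or $H\times R^N$, with $H$ a Hilbert space.

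The example rests on a strengthening of the complemented subspaces theorem of Lindenstrauss and Tzafriri [11]. Their theorem says that a Banach space is isomorphic to a Hilbert space if every operator from a closed subspace into a Banach space extends. The range that matters there is the subspace itself, which need not have any lattice structure. Lattice ranges have been studied separately ([4], [13], [14], [17]; see also [5], and [6] for Fréchet spaces). The closest results known to us, those of Casazza and Nielsen [4], reach Hilbertian conclusions under structural assumptions on the domain. We prove that lattice ranges suffice for an arbitrary Banach domain, and that one reflexive space with an unconditional basis already serves as a test.

There are four sections. Section 1 reduces duality to an extension problem. Section 2 proves a lower bound for extensions into lattices, using a norm built from translates of the Gaussian measure. Section 3 gives the example (Theorem 3.2) and the characterization of Hilbert spaces (Theorem 3.3). Section 4 treats general Fréchet spaces (Theorem 4.1).

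**1. Definitions and Auxiliary Results.** All spaces are real. We write $L(X,Z)$ for the linear operators and $B(X,Z)$ for the continuous ones. The Euclidean norm of $R^n$ is $|\cdot|$. Throughout, $X$ is a Fréchet space, that is, a complete metrizable locally convex space.

We call $Z$ *admissible* if it satisfies the standing assumptions of [18, Section 4]: it is a separated topological linear space, ordered by a normal pointed convex cone $Z^+$, in which every nonempty set bounded above has a supremum. Order complete (Dedekind complete) Banach and Fréchet lattices are admissible.

For $F\subset X$, let ${}^LF$ be the closed affine hull of $F$ and $\operatorname{ri}F$ the interior of $F$ in ${}^LF$. For $f:F\to Z$ put $f^c(S)=\sup\{Sx-f(x)\mid x\in F\}$, and let $\tilde F$ be the set of $S\in L(X,Z)$ for which this supremum exists.

**Definition 1.1.** *Two convex operators $f_k:F_k\subset X\to Z$, $k=1,2$, form a regular pair if*

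*a) $\operatorname{ri}F_1\cap\operatorname{ri}F_2\ne\emptyset$,*

*b) each $f_k$ is continuous, relative to ${}^LF_k$, at a point of $\operatorname{ri}F_k$,*

*c) ${}^LF_1+{}^LF_2$ is closed.*

The primal and dual problems are

$$\text{(P)}\qquad \inf\{f_1(x)+f_2(x)\mid x\in F_1\cap F_2\},$$

$$\text{(D)}\qquad \sup\{-f_1^c(S)-f_2^c(-S)\mid S\in B(X,Z)\cap\tilde F_1\cap-\tilde F_2\}.$$

We say that $(X,Z)$ has the *Fenchel property* if $\inf P=\max D$ for every regular pair for which $\inf P$ exists. In these terms, [18, Th. 4.4] asserts the Fenchel property for every admissible $Z$ with $\operatorname{int}Z^+\ne\emptyset$.

We use two results of [18], both valid for every admissible $Z$.

(A) [18, Cor. 2.2]. If $f_1,f_2$ are convex, $0$ is in the algebraic relative interior of $F_1-F_2$, and $\inf P$ exists, then $\inf P=-f_1^c(S)-f_2^c(-S)$ for some $S\in\tilde F_1\cap-\tilde F_2$, not necessarily continuous.

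(B) [18, Th. 4.1 (v)]. If $f:F\to Z$ is continuous at an interior point of $F$, then every $S\in\tilde F$ is continuous.

**Proposition 1.1.** *Let $Z$ be admissible. Then $(X,Z)$ has the Fenchel property iff, for each closed subspace $M\subset X$, every $T\in B(M,Z)$ has an extension in $B(X,Z)$.*

*Proof.* For necessity take $F_1=F_2=M$, $f_1=T$, $f_2=-T$. If $S$ solves (D), then $S-T$ is bounded above on the subspace $M$, and so vanishes there.

Sufficiency is the argument of [18, Th. 4.4]. After a translation, $0\in\operatorname{ri}F_1\cap\operatorname{ri}F_2$. Put $X_k={}^LF_k$. The set $F_1-F_2$ is absorbing in $X_1+X_2$, so (A) provides an operator $S$. By (B), $S$ is continuous on each $X_k$. The addition map $X_1\times X_2\to X_1+X_2$ is open by c), so $S$ is continuous on $X_1+X_2$. Any continuous extension of this restriction solves (D). ∎

**Remark 1.1.** A Banach space ordered by the cone $\{0\}$ is admissible. With such ranges, Proposition 1.1 and [11] give counterexamples at once, but the order plays no role in them. An admissible space whose cone is generating is an order complete vector lattice, and this is the case we study.

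The next lemma is Mazur's classical device.

**Lemma 1.1.** *Let $F\subset X$ be a finite-dimensional subspace and let finitely many continuous seminorms be given. There is a closed subspace $F^\flat$ of finite codimension such that $F\cap F^\flat=\{0\}$ and, for each given seminorm $p$,*

$$p(x)\le 2p(x+y)\qquad(x\in F,\ y\in F^\flat).$$

*Proof.* For each $p$, compactness and the Hahn–Banach theorem give finitely many functionals $\varphi_j$ with $|\varphi_j|\le p$ on $X$ and $\max_j|\varphi_j|\ge p/2$ on $F$. Add finitely many continuous functionals separating the points of $F$, and take the common kernel. ∎

A *Hilbert seminorm* is a seminorm satisfying the parallelogram law. The space $X$ is *hilbertizable* if every continuous seminorm is majorized by a continuous Hilbert seminorm. For a Banach space this means isomorphic to a Hilbert space. If $p\le q$ are seminorms on a linear space $E$, put

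$$\delta(E;p,q)=\inf\{c\ge0\mid p\le k\le cq\text{ on }E\text{ for some Hilbert seminorm }k\},$$

with $\inf\emptyset=\infty$. When $\dim E<\infty$, this number is finite, and it is attained by compactness.

**Lemma 1.2.** (Compare [8].) *Let $p\le q$ be continuous seminorms on $X$ and let $X'$ be a closed subspace of finite codimension.*

*(i) $\delta(X';p,q)=\sup\{\delta(E;p,q)\mid E\subset X',\ \dim E<\infty\}$.*

*(ii) If no continuous Hilbert seminorm on $X$ majorizes $p$, this supremum is infinite.*

*Proof.* (i) Suppose the supremum $c$ is finite, and choose Hilbert seminorms $k_E$ with $p\le k_E\le cq$ on $E$. Take their pointwise limit along an ultrafilter refining the order filter of the subspaces $E$. The limit is a Hilbert seminorm $k$ with $p\le k\le cq$ on $X'$. The opposite inequality is clear.

(ii) Suppose such a $k$ exists. Let $\pi$ be a continuous projection onto $X'$, and let $k_0\ge p$ be a Hilbert norm on its finite-dimensional kernel. Then $\big(2k(\pi x)^2+2k_0(x-\pi x)^2\big)^{1/2}$ is a continuous Hilbert seminorm majorizing $p$. ∎

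We also need Dvoretzky's theorem [7]: for every infinite-dimensional normed space $W$ and every $n$, there is $V\in L(R^n,W)$ with $|y|\le\|Vy\|\le2|y|$ for all $y$.

**2. A Lower Bound for Extensions into Lattices.** A *finite lattice* is a space $R^m$ with the coordinatewise order and a lattice norm. Products of its elements are taken coordinatewise.

**Theorem 2.1.** *Let $p\le q$ be seminorms on an $n$-dimensional space $E$, and suppose $d=\delta(E;p,q)>1$. There are a finite lattice $Y$ and operators $U\in L(E,R^n)$, $J\in L(E,Y)$ with*

$$\|Jx\|\le p(x)+2|Ux|\qquad(x\in E)\tag{2.1}$$

*and with the following property. If $J=A_1+A_2U$, where $A_1\in L(E,Y)$ and $A_2\in L(R^n,Y)$ satisfy $\|A_1x\|\le\lambda q(x)$ and $\|A_2y\|\le\lambda|y|$, then*

$$\lambda+1\ge\tfrac12\sqrt{\log d}.\tag{2.2}$$

*Proof.* Choose a Hilbert seminorm $k$ with $p\le k\le dq$. Put $s=\sqrt{\log d}$ and choose $U$ with $|Ux|=k(x)/s$. Then

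$$p(x)\le s|Ux|,\qquad |Ux|\le\frac ds\,q(x).\tag{2.3}$$

Let $K$ be the set of $a\in R^n$ such that $|a|\le s$ and $|\langle a,Ux\rangle|\le p(x)$ for all $x\in E$. By (2.3), every linear functional on $E$ dominated by $p$ has the form $\langle a,U\cdot\rangle$ with $a\in K$. Hence

$$p(x)=\max_{a\in K}\langle a,Ux\rangle.\tag{2.4}$$

Let $\gamma$ be the standard Gaussian measure on $R^n$. On $L_2(\gamma)$ define the lattice norm

$$\|z\|=\max\Big\{\|z\|_2,\ \sup_{a\in K}\int|z(\xi+a)|\,d\gamma(\xi)\Big\}.$$

The integral equals $\int|z|\rho_a\,d\gamma$, where $\rho_a(\xi)=\exp(\langle\xi,a\rangle-|a|^2/2)$. Since $\int\rho_a^2\,d\gamma=e^{|a|^2}\le d$, the Cauchy–Schwarz inequality gives

$$\|z\|_2\le\|z\|\le\sqrt d\,\|z\|_2.\tag{2.5}$$

Put $(J_0x)(\xi)=\langle\xi,Ux\rangle$. Then $\|J_0x\|_2=|Ux|$, and

$$|\langle a,Ux\rangle|\le\int|\langle\xi+a,Ux\rangle|\,d\gamma(\xi)\le|\langle a,Ux\rangle|+|Ux|.$$

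By (2.4) it follows that $p(x)\le\|J_0x\|\le p(x)+|Ux|$.

By (2.5), each coordinate function $\xi_i$ can be approximated by a simple function $\sigma_i$ with $\|\sigma_i-\xi_i\|\le1/n$. Take a finite partition of $R^n$, modulo null sets, into sets of positive measure on which all the $\sigma_i$ are constant. The indicators of these sets span a finite lattice $Y$, with the norm $\|\cdot\|$. Put $Jx=\sum_i(Ux)_i\sigma_i$. Then $\|Jx-J_0x\|\le|Ux|$. This proves (2.1), and also $p(x)\le\|Jx\|+|Ux|$.

Now let $J=A_1+A_2U$ as in the statement. By (2.5),

$$p(x)\le\sqrt d\,\|A_1x\|_2+(\lambda+1)|Ux|\le k'(x),$$

where

$$k'(x)^2=2d\,\|A_1x\|_2^2+2(\lambda+1)^2|Ux|^2.$$

Thus $k'$ is a Hilbert seminorm majorizing $p$. From (2.3), (2.5) and $\log d\le d$ we get

$$k'(x)^2\le2(\lambda+1)^2\Big(d+\frac{d^2}{\log d}\Big)q(x)^2\le\frac{4(\lambda+1)^2d^2}{\log d}\,q(x)^2.$$

The definition of $d$ now gives $d\le2(\lambda+1)d/\sqrt{\log d}$, which is (2.2). ∎

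**Remark 2.1.** The use of the graph of an optimal operator $U$, in order to bound $d$ in terms of itself, comes from [11]. There the range is the graph, which is much closer to a Hilbert space than $E$ is. An arbitrary embedding of the graph in a lattice, say in $\ell_\infty$, loses this advantage. The new ingredient is the norm above: it recovers $p$ and still satisfies the dimension-free estimate (2.5).

Let $q$ be a seminorm on $X$, $G\subset X$ a subspace, $Y$ a finite lattice and $R\in L(G,Y)$. Define

$$e_q(R)=\inf\{\lambda\ge0\mid \exists S\in L(X,Y):\ S|_G=R,\ \|Sx\|\le\lambda q(x)\ \ \forall x\in X\}.$$

If $\|R\,\cdot\|$ is dominated by a multiple of $q$, then $e_q(R)<\infty$, by the Hahn–Banach theorem applied to each coordinate.

**Proposition 2.1.** *Let $p\le q$ be continuous seminorms on $X$. Let $X_0\subset X$ be an infinite-dimensional subspace on which $p$ is a norm and $q\le Cp$. Let $E\subset X$ be finite-dimensional, with $d=\delta(E;p,q)>1$. Then there are a finite-dimensional subspace $G\subset E+X_0$, a finite lattice $Y$ and $R\in L(G,Y)$ such that*

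$$\|Rw\|\le p(w)\quad(w\in G),\qquad 16C\,e_q(R)+1\ge\tfrac12\sqrt{\log d}.$$

*Proof.* Note that $C\ge1$. Take $Y,U,J$ from Theorem 2.1, and $E^\flat$ from Lemma 1.1 applied to $p$. Dvoretzky's theorem gives $V\in L(R^n,X_0\cap E^\flat)$ with $|y|\le p(Vy)\le2|y|$. Put

$$G=\{x+VUx\mid x\in E\},\qquad R(x+VUx)=\tfrac18Jx.$$

The operator $R$ is well defined because $E\cap E^\flat=\{0\}$. For $w=x+VUx$ we have $p(x)\le2p(w)$ and $|Ux|\le p(VUx)\le3p(w)$. Hence $\|Rw\|\le p(w)$ by (2.1).

Suppose $S$ extends $R$ and $\|S\,\cdot\|\le\lambda q$. Then $J=8S|_E+(8SV)U$, and $\|8SVy\|\le16C\lambda|y|$. Apply (2.2) with $16C\lambda$ in place of $\lambda$. ∎

**Corollary 2.1.** *Let $X$ be an infinite-dimensional Banach space. Suppose that every operator $R$ from a finite-dimensional subspace of $X$ into a finite lattice extends to $X$ with norm at most $\lambda\|R\|$. Then the Banach–Mazur distance $d(X)$ of $X$ from a Hilbert space is finite, and*

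$$\lambda\ge\tfrac1{34}\sqrt{\log d(X)}.$$

*Proof.* Use Proposition 2.1 with $p=q=\|\cdot\|$, $X_0=X$, $C=1$, together with $\lambda\ge1$ and Lemma 1.2 (i). ∎

To produce a duality gap we need operators that remain hard to extend after multiplication by a nonnegative weight.

A *block* is a triple $(\Omega,\mu,N)$, where $\Omega=\{1,\dots,m\}$, $\mu$ is a probability on $\Omega$ with positive rational masses, and $N$ is a lattice norm on $R^\Omega$ such that

$$\int|v|\,d\mu\le N(v)\le\|v\|_\infty.\tag{2.6}$$

There are countably many pairs $(\Omega,\mu)$. For each of them, the norms satisfying (2.6) form a separable set under uniform convergence on the unit sphere, and they are uniformly bounded below there. We can therefore fix a sequence of blocks $(\Omega_i,\mu_i,N_i)$, $i\ge1$, such that for every block $(\Omega,\mu,N)$ there is an $i$ with

$$(\Omega_i,\mu_i)=(\Omega,\mu),\qquad \tfrac12N\le N_i\le2N.\tag{2.7}$$

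Write $Y_i=(R^{\Omega_i},N_i)$.

**Lemma 2.1.** *Let $p\le q$ be seminorms on $X$, let $G\subset X$ be a subspace and $Y$ a finite lattice. Let $R\in L(G,Y)$ satisfy $\|Rw\|\le p(w)$ and $e_q(R)>0$. Then there are an index $i$ and $R'\in L(G,Y_i)$ such that $N_i(R'w)\le2p(w)$ and*

$$e_q(\alpha R')\ge\tfrac14\,e_q(R)\int\alpha\,d\mu_i\qquad\text{for all }\alpha\in R^{\Omega_i},\ \alpha\ge0.$$

*Proof.* Let $m=\dim Y$. The function $\nu(\alpha)=e_q(\alpha R)/e_q(R)$ is a seminorm on the real functions on $\{1,\dots,m\}$, with $\nu(\alpha)\le\|\alpha\|_\infty$ and $\nu(\mathbf 1)=1$. Choose a linear functional dominated by $\nu$ and equal to $1$ at $\mathbf 1$. It has norm one for $\|\cdot\|_\infty$, so it is a probability $\mu_0$. Thus

$$e_q(\alpha R)\ge e_q(R)\int\alpha\,d\mu_0.\tag{2.8}$$

Let $\Omega$ be the support of $\mu_0$, relabelled as an initial segment. Choose a probability $\mu\le2\mu_0$ on $\Omega$ with positive rational masses. Regard functions on $\Omega$ as elements of $Y$ by extending them by zero.

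We now use the normalization of Lozanovskii [12]. Let $u$ maximize $\int\log u\,d\mu$ among the strictly positive functions on $\Omega$ with $\|u\|\le1$. A maximizer exists by compactness. Let $v\ge0$ be a function on $\Omega$ with $\|v\|\le1$. Differentiating along the segment from $u$ to $v$ gives $\int(v/u)\,d\mu\le1$. It follows that $N(v)=\|uv\|$ satisfies (2.6).

Take $i$ as in (2.7) and put $R'w=(Rw)|_\Omega/u$. Then $N_i(R'w)\le2\|Rw\|\le2p(w)$. Suppose $S$ extends $\alpha R'$ and $N_i(S\,\cdot)\le\lambda q$. Then $uS$ extends $\alpha R$, and $\|uS\,\cdot\|\le2\lambda q$. By (2.8), $2\lambda\ge\frac12e_q(R)\int\alpha\,d\mu$. ∎

**3. The Duality Gap and Its Consequences.** Let $(\Omega_*,\mu_*)$ be the product of the probability spaces $(\Omega_i,\mu_i)$. It is a standard probability space. It is atomless, because infinitely many $\mu_i$ have all their masses at most $1/2$. Hence it may be identified with $[0,1]$.

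For $z\in L_1(\mu_*)$, let $Q_iz\in Y_i$ be the conditional expectation of $z$ given the $i$-th coordinate. Define

$$\|z\|_*=\sup_iN_i(Q_i|z|),\qquad Z_*=\{z\in L_1(\mu_*)\mid\|z\|_*<\infty\}.$$

This is a lattice norm, and $\|z\|_1\le\|z\|_*\le\|z\|_\infty$ by (2.6). If $\sum\|z_k\|_*<\infty$, the series $\sum z_k$ converges absolutely in $L_1$, and the continuity of each $Q_i$ on $L_1$ gives $\|\sum_{k>n}z_k\|_*\le\sum_{k>n}\|z_k\|_*$. So $Z_*$ is a Banach lattice. It is order complete, being an ideal of $L_1$.

For $v\in Y_i$, let $I_iv$ be $v$ regarded as a function of the $i$-th coordinate on $\Omega_*$. We have $Q_i|I_iv|=|v|$, while for $j\ne i$ the function $Q_j|I_iv|$ is the constant $\int|v|\,d\mu_i$. Consequently

$$\|I_iv\|_*=N_i(v),\qquad N_i(Q_iz)\le\|z\|_*,\qquad Q_i(\alpha I_iv)=(Q_i\alpha)v\quad(\alpha\in L_\infty).\tag{3.1}$$

We also put $Z_0=(\bigoplus_iY_i)_{\ell_2}$. This is a reflexive Banach lattice with a 1-unconditional basis. Neither $Z_*$ nor $Z_0$ depends on $X$.

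**Theorem 3.1.** *Suppose the Fréchet space $X$ contains an infinite-dimensional normable subspace and is not hilbertizable. Then there are a separable closed subspace $M\subset X$ and operators $T\in B(M,Z_*)$, $T_0\in B(M,Z_0)$ such that*

*(i) for every nonzero $\alpha\in L_\infty(\mu_*)$ with $\alpha\ge0$, the operator $\alpha T$ has no extension in $B(X,Z_*)$;*

*(ii) $T_0$ has no extension in $B(X,Z_0)$.*

*If $X$ is a Banach space, $T$ and $T_0$ are compact.*

*Proof.* Let $X_0$ be the normable subspace. Choose an increasing fundamental sequence of seminorms $(q_n)$ whose first term $p=q_1$ defines the topology of $X_0$ and is majorized by no continuous Hilbert seminorm on $X$. On $X_0$ we have $q_n\le C_np$ for suitable constants $C_n$.

We construct finite-dimensional subspaces $G_n$ by induction. Put $X^1=X$ and

$$X^n=\bigcap_{j<n}(G_1+\dots+G_j)^\flat\qquad(n>1),$$

where Lemma 1.1 is applied to $p$. By Lemma 1.2, $X^n$ contains finite-dimensional subspaces $E$ with $\delta(E;p,q_n)$ arbitrarily large. Apply Proposition 2.1 to such an $E$ and to $X_0\cap X^n$. For $\delta(E;p,q_n)$ large enough, it gives $G_n\subset X^n$ and an operator $R$ on $G_n$ with $e_{q_n}(R)\ge4^{n+1}$. Lemma 2.1 then gives an index $i_n$ and $R_n\in L(G_n,Y_{i_n})$ with

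$$N_{i_n}(R_nw)\le2p(w),\qquad e_{q_n}(\beta R_n)\ge4^n\int\beta\,d\mu_{i_n}\quad(\beta\ge0).\tag{3.2}$$

The sum of the $G_n$ is direct. For a finite sum $w=\sum w_n$ with $w_n\in G_n$, we have $p(w_1+\dots+w_n)\le2p(w)$ for every $n$, and so $p(w_n)\le4p(w)$. Put

$$Tw=\sum_n2^{-n}I_{i_n}R_nw_n.$$

The $n$-th term has norm at most $8\cdot2^{-n}p(w)$. Hence $T$ extends continuously to the closed linear span $M$ of the $G_n$. When $X$ is a Banach space, $T$ is a norm limit of finite rank operators.

Suppose $S\in B(X,Z_*)$ extends $\alpha T$, where $\alpha\ge0$. Then $\|S\,\cdot\|_*\le cq_k$ for some $c$ and $k$. By (3.1), the operator $2^nQ_{i_n}S$ extends $(Q_{i_n}\alpha)R_n$. For $n\ge k$, (3.2) gives

$$2^nc\ge4^n\int Q_{i_n}\alpha\,d\mu_{i_n}=4^n\int\alpha\,d\mu_*.$$

Letting $n\to\infty$ we obtain $\alpha=0$. This proves (i).

For (ii), repeat the definition of $T$ and the last argument without the weight $\alpha$. Replace $I_i$ by the inclusion of the $i$-th summand of $Z_0$, and $Q_i$ by the projection onto it. ∎

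**Theorem 3.2.** *Let $X$ be a Banach space not isomorphic to a Hilbert space or, more generally, a space as in Theorem 3.1. With $M$ and $T$ from that theorem, define*

$$f_1(x)=(\mathbf 1+Tx)^+,\qquad f_2(x)=(\mathbf 1-Tx)^+\qquad(x\in F_1=F_2=M).$$

*These operators form a regular pair with values in $Z_*$. Both problems have solutions, and*

$$\min P=2\cdot\mathbf 1,\qquad\max D=0.$$

*Proof.* The operators are convex and continuous on the closed subspace $M$, so the pair is regular. We have $f_1+f_2\ge2\cdot\mathbf 1$, with equality at $x=0$.

Let $S$ be feasible for (D). For $x\in M$ and $t>0$,

$$tSx\le f_1^c(S)+\mathbf 1+t(Tx)^+.$$

Dividing by $t$ and letting $t\to\infty$ gives $Sx\le(Tx)^+$. In particular $Tx=0$ implies $Sx=0$. So $Tx\mapsto Sx$ is a well defined linear operator on $T(M)$, dominated by the sublinear operator $z\mapsto z^+$. By the Hahn–Banach–Kantorovich theorem [1], it extends to a linear $\Lambda:Z_*\to Z_*$ with $\Lambda z\le z^+$ for all $z$. Thus $0\le\Lambda z\le z$ for $z\ge0$.

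Such an operator is multiplication by $\alpha=\Lambda\mathbf 1$. Indeed, $\Lambda\mathbf 1_A$ and $\Lambda\mathbf 1_{A^c}$ are supported in $A$ and $A^c$ and add up to $\alpha$, so $\Lambda\mathbf 1_A=\alpha\mathbf 1_A$. Since $|\Lambda z|\le|z|$, approximation in $L_1$ by simple functions gives the claim.

We have shown that $S$ extends $\alpha T$, with $0\le\alpha\le\mathbf 1$. Theorem 3.1 (i) forces $\alpha=0$, so $S|_M=0$. Conversely, $S=0$ is feasible because $f_1,f_2\ge0$. Every feasible $S$ therefore has the dual value $\inf_Mf_1+\inf_Mf_2$.

Since $f_2(x)=f_1(-x)$, the two infima are the same element $z\ge0$. For each $x\in M$ we have $z\le(\mathbf 1+nTx)^+$ for all integers $n$. Hence $z$ vanishes almost everywhere on $\{Tx\ne0\}$. This says that $\mathbf 1_{\{z>0\}}T$ is the zero operator, which certainly extends. By Theorem 3.1 (i) again, $z=0$. ∎

**Remark 3.1.** The gap is due entirely to the continuity required of the dual variable. Any algebraic linear extension of $T$ to $X$ gives the dual objective the value $2\cdot\mathbf 1$, in agreement with (A).

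For the next statement, recall the free Banach lattice $\mathrm{FBL}[M]$ over a Banach space $M$ ([2], [14]). It comes with a linear isometry $\phi_M:M\to\mathrm{FBL}[M]$ such that every bounded operator $T$ from $M$ into a Banach lattice equals $\hat T\phi_M$ for a unique lattice homomorphism $\hat T$. For a closed subspace $M\subset X$, let $j_M:\mathrm{FBL}[M]\to\mathrm{FBL}[X]$ be the lattice homomorphism with $j_M\phi_M=\phi_X|_M$.

**Theorem 3.3.** *For a Banach space $X$ the following statements are equivalent:*

*(i) $X$ is isomorphic to a Hilbert space;*

*(ii) $(X,Z)$ has the Fenchel property for every admissible $Z$;*

*(iii) $\min P=\max D$ for every regular $Z_*$-valued pair for which both problems have solutions;*

*(iv) every bounded operator from a closed subspace of $X$ into a Banach lattice has a bounded extension to $X$;*

*(v) every compact operator from a closed subspace of $X$ into $Z_0$ has a bounded extension to $X$;*

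*(vi) $j_M$ has a bounded linear left inverse for every closed subspace $M\subset X$.*

*Proof.* If (i) holds, every closed subspace is complemented, so (ii) follows from Proposition 1.1. Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 3.2.

If $\pi$ is a bounded projection of $X$ onto $M$, the lattice homomorphism induced by $\phi_M\pi$ is a left inverse of $j_M$. Thus (i) implies (vi). If $\Theta$ is a bounded linear left inverse of $j_M$, then $\hat T\Theta\phi_X$ extends $T$, so (vi) implies (iv). Finally, (iv) implies (v), and (v) implies (i) by Theorem 3.1. ∎

**Corollary 3.1.** *If the Fréchet space $X$ is hilbertizable, then $(X,Z)$ has the Fenchel property for every order complete Banach lattice $Z$. The converse holds when $X$ contains an infinite-dimensional normable subspace.*

*Proof.* Let $T\in B(M,Z)$, and choose a continuous Hilbert seminorm $k$ on $X$ with $\|Tx\|\le k(x)$ on $M$. Let $H$ be the completion of $X/\ker k$. Then $T$ induces a bounded operator on the closure of the image of $M$ in $H$. Composing with the orthogonal projection gives an extension of $T$, and Proposition 1.1 applies. The converse is Theorem 3.2. ∎

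**Remark 3.2.** The implication (v) ⇒ (i) contains the theorem of [11]. The test space cannot be an arbitrary lattice. By Maurey's theorem [13], operators from subspaces of $L_r$, $2\le r<\infty$, into $L_p$, $1\le p\le2$, always extend. By Sobczyk's theorem [17], so do operators from subspaces of a separable Banach space into $c_0$. These pairs have the Fenchel property.

For the range $\ell_p$, $2<p<\infty$, it is shown in [4] that a Banach lattice with the extension property is a weak Hilbert space, and that a Köthe function space on $(0,1)$ with this property is isomorphic to $L_2$ (see also [14, Section 4]). Theorem 3.3 uses a different range, and it needs no assumption on the Banach space $X$.

**4. The Fréchet Case.** Let $\omega=R^N$ be the space of all real sequences. We use two standard facts [15, Section 2.6]. A closed subspace of $\omega$ is finite-dimensional or isomorphic to $\omega$. A continuous linear image of $\omega$ in a separated locally convex space is closed. Note also that a subspace isomorphic to a power of $R$ is always complemented, by the Hahn–Banach theorem applied to each coordinate.

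**Lemma 4.1.** *Let $W$ be a Banach space and $M$ a closed subspace of $W\times\omega$. Let $W_0$ be the projection of $M$ on $W$, and put $M_0=M\cap(\{0\}\times\omega)$. Then $W_0$ is closed and $M$ is isomorphic to $W_0\times M_0$. If $W$ is a Hilbert space, $M$ is complemented.*

*Proof.* Identify $\omega$ with $\{0\}\times\omega$. Its image in $(W\times\omega)/M$ is closed, so $M+\omega=W_0\times\omega$ is closed. A closed complement of $M_0$ in $M$ projects bijectively onto $W_0$, and hence isomorphically by the open mapping theorem.

Let $W$ be a Hilbert space and $M_1$ a closed complement of $M_0$ in $\omega$. Then $W_0^\perp\times M_1$ is a closed algebraic complement of $M$, and therefore a topological one. ∎

**Theorem 4.1.** *For a Fréchet space $X$ the following statements are equivalent:*

*(i) $X$ is isomorphic to $H$ or to $H\times\omega$, where $H$ is a Hilbert space, possibly finite-dimensional;*

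*(ii) $(X,Z)$ has the Fenchel property for every admissible $Z$;*

*(iii) $(X,Z)$ has the Fenchel property for every order complete Fréchet lattice $Z$.*

*Proof.* Lemma 4.1 and Proposition 1.1 show that (i) implies (ii), and (ii) clearly implies (iii). Assume (iii), and let $(q_k)$ be an increasing fundamental sequence of seminorms. We distinguish two cases.

*Case 1: there is a $k$ such that every $q_m$ is dominated by a multiple of $q_k$ on some closed subspace of finite codimension.* Let $m\ge k$, let $q_m\le Cq_k$ on such a subspace, and let $\pi$ be a continuous projection onto it. Then

$$q_m(x)\le Cq_k(x)+(C+1)q_m(x-\pi x).$$

The last term is bounded by the sum of the moduli of finitely many continuous functionals. So the topology of $X$ is generated by $q_k$ and countably many continuous functionals. Hence $X$ is isomorphic to a closed subspace of $W\times\omega$, where $W$ is the completion of $X/\ker q_k$ under $q_k$.

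By Lemma 4.1, $X$ is isomorphic to a Banach space $W_1$ or to $W_1\times\omega$. The extension property of Proposition 1.1 passes to closed subspaces, so $(W_1,Z_*)$ has the Fenchel property. Theorem 3.3 now gives (i).

*Case 2: there is no such $k$.* We show that this contradicts (iii). Passing to a subsequence, we may assume that, for every $m$, the seminorm $q_{m+1}$ is not dominated by a multiple of $q_m$ on any closed subspace of finite codimension. Each such subspace then contains vectors with $q_m$ arbitrarily small and $q_{m+1}$ arbitrarily large.

Let $(m_j)$ be a sequence of integers $\ge2$ in which each such integer occurs infinitely often. We choose vectors $y_j=a_j+b_j$ by induction. Put $X^1=X$ and

$$X^{j+1}=X^j\cap(\operatorname{span}\{y_1,\dots,y_j\})^\flat,$$

where Lemma 1.1 is applied to $q_1,\dots,q_j$. Choose first $a_j\in X^j$ with $q_2(a_j)=1$, and then $b_j\in X^j$ with

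$$q_{m_j}(b_j)\le4^{-j},\qquad q_{m_j+1}(a_j+b_j)\ge4^jq_j(a_j).\tag{4.1}$$

In particular $q_2(y_j)\ge1/2$, and the $y_j$ are linearly independent.

Let $Z$ be the space of real sequences $z$ such that

$$\|z\|_k=\sum_j2^{-j}q_k(y_j)|z_j|<\infty\qquad\text{for every }k.$$

This Köthe space is an order complete Fréchet lattice. For a finite sum $y=\sum t_jy_j$ put $Ty=(t_j)$. Fix $k$. For $j>k$, Lemma 1.1 gives $|t_j|q_k(y_j)\le4q_k(y)$. The coefficients $t_1,\dots,t_k$ depend continuously on $y$, because they are determined by its class in the finite-dimensional space $X/X^{k+1}$. Thus $T$ is continuous, and it extends to the closed span of the $y_j$.

By (iii) and Proposition 1.1, $T$ has an extension $S\in B(X,Z)$. Let $s_j(x)$ be the $j$-th coordinate of $Sx$, so that $s_j(y_j)=1$. Choose $m\ge2$ and $c$ with $\|S\,\cdot\|_2\le cq_m$. Then choose $l$ and $c'$ with $\|S\,\cdot\|_{m+1}\le c'q_l$. If $m_j=m$ and $j\ge l$, then (4.1) gives

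$$|s_j(b_j)|\le\frac{2^jc\,q_m(b_j)}{q_2(y_j)}\le2c\,2^{-j},\qquad|s_j(a_j)|\le\frac{2^jc'q_j(a_j)}{q_{m+1}(y_j)}\le c'2^{-j}.$$

There are infinitely many such $j$. This contradicts $s_j(a_j)+s_j(b_j)=1$. ∎

**Remark 4.1.** The alternative between the two cases goes back to Bessaga, Pełczyński and Rolewicz [3]. Vectors whose size is governed by different summands in different seminorms are a classical source of uncomplemented subspaces (compare [9]). The new input in Theorem 4.1 is Theorem 3.3. For Köthe spaces, see [10].

**Remark 4.2.** Banach lattice ranges and Fréchet lattice ranges lead to different classes of spaces. The space $C^\infty[0,1]$ is hilbertizable, so it has the Fenchel property for all order complete Banach lattices. It is not normable and has a continuous norm, so by Theorem 4.1 the property fails for some order complete Fréchet lattice.

**Remark 4.3.** Two points are not settled here. We do not know whether the converse in Corollary 3.1 holds for spaces without an infinite-dimensional normable subspace. Nor do we know whether the order $\sqrt{\log d(X)}$ in Corollary 2.1 is the best possible.

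## REFERENCES

1. Aliprantis, C. D., Burkinshaw, O. — *Positive Operators*, Springer, Dordrecht, 2006.
2. Avilés, A., Rodríguez, J., Tradacete, P. — *The free Banach lattice generated by a Banach space*, J. Funct. Anal. 274 (2018), 2955–2977.
3. Bessaga, C., Pełczyński, A., Rolewicz, S. — *On diametral approximative dimension and linear homogeneity of F-spaces*, Bull. Acad. Polon. Sci. 9 (1961), 677–683.
4. Casazza, P. G., Nielsen, N. J. — *The Maurey extension property for Banach spaces with the Gordon–Lewis property and related structures*, Studia Math. 155 (2003), 1–21; preprint arXiv:math/9910073.
5. Castillo, J. M. F., Ferenczi, V., Moreno, Y. — *On uniformly finitely extensible Banach spaces*, arXiv:1307.4386.
6. Defant, A., Domański, P., Mastyło, M. — *Extension and splitting theorems for Fréchet spaces of type 2*, Rev. Mat. Complut. 12 (1999), no. 2.
7. Dvoretzky, A. — *Some results on convex bodies and Banach spaces*, Proc. Internat. Sympos. Linear Spaces, Jerusalem, 1961, 123–160.
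8. Joichi, J. T. — *Normed linear spaces equivalent to inner product spaces*, Proc. Amer. Math. Soc. 17 (1966), 423–426.
9. Kadets, M. I., Mityagin, B. S. — *Complemented subspaces in Banach spaces*, Russian Math. Surveys 28 (1973), no. 6, 77–95.
10. Köthe, G. — *Topological Vector Spaces I*, Springer-Verlag, 1969.
11. Lindenstrauss, J., Tzafriri, L. — *On the complemented subspaces problem*, Israel J. Math. 9 (1971), 263–269.
12. Lozanovskii, G. Ya. — *On some Banach lattices*, Siberian Math. J. 10 (1969), 419–431.
13. Maurey, B. — *Un théorème de prolongement*, C. R. Acad. Sci. Paris Sér. A 279 (1974), 329–332.
14. Oikhberg, T., Taylor, M. A., Tradacete, P., Troitsky, V. G. — *Free Banach lattices*, arXiv:2210.00614.
15. Pérez Carreras, P., Bonet, J. — *Barrelled Locally Convex Spaces*, North-Holland, 1987.
16. Ponstein, J. — *Approaches to the Theory of Optimization*, Cambridge Univ. Press, 1980.
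17. Sobczyk, A. — *Projection of the space (m) on its subspace (c₀)*, Bull. Amer. Math. Soc. 47 (1941), 938–947.
18. Zălinescu, C. — *Duality for vectorial nonconvex optimization by convexification and applications*, An. Ştiinţ. Univ. "Al. I. Cuza" Iaşi, Secţ. I a Mat. 29 (1983), no. 3.
19. Zowe, J. — *A duality theorem for a convex programming problem in order complete vector lattices*, J. Math. Anal. Appl. 50 (1975), 273–287.
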